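# Conditional Safety Guarantees for Nearest Neighbor Conformal Prediction without Held-Out Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feldman, Vincent, Adang, Low, and Schwager build a robot warning region from $N$ observed failures and calibrate it on those same failures. They prove that it misses at most a fraction $\epsilon$ of future failures, on average over the data. We bound every moment of the realized miss rate, for any distribution and any dissimilarity, and recover their theorem as the first moment. To leading order, the miss rate is at most $\epsilon+\sigma\sqrt{2\ln(1/\delta)/N}$ with probability $1-\delta$, where $\sigma^2=\epsilon(1-\epsilon)+\epsilon\ln(1/\epsilon)$. This constant is optimal, already for Euclidean distance on the line. We also give a data-dependent bound that holds at all radii at once and for every score that cannot increase as data are added. For nearest neighbors, it is a closed-form function of the components of a graph.

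## I. Introduction

A robot's warning system is usually fitted once and then used many times. Its operator therefore needs to know the miss rate of the system that was actually built. An average over datasets that were never collected says little about that rate.

Feldman et al. [1] learn a suspected unsafe region by placing a ball around each observed failure. The common radius is an order statistic of the leave-one-out nearest neighbor distances. Their main theorem bounds the average miss rate by $\epsilon$ without reserving calibration data. Their simulations suggest that the realized rate concentrates near $\epsilon$, but they note that the Beta law of split conformal prediction does not directly apply. Indeed, the scores are dependent, the radius is random, and one sample can change every other score.

We show that their region, unchanged, has an exponential conditional guarantee, and we determine the worst-case cost of reusing the data. Our contributions are as follows.

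- We bound all moments and the upper tail of the realized miss rate, with no assumption on dimension, symmetry, or ties (Theorem 1).
- We prove that the leading constant is optimal and that the Beta law fails (Theorem 2). We also correct the asymmetric overcoverage bound of [1] (Theorem 3).
- We extend conditional guarantees to all monotone scores, simultaneously over all radii (Theorem 5). In that generality the order statistic rule itself fails (Proposition 4).

## II. Literature Review

We review conditional conformal guarantees, then two neighboring subjects on which our arguments draw.

### A. Conditional Guarantees in Conformal Prediction

Split conformal prediction has training-conditional coverage [2], whereas full conformal prediction and the jackknife+ need not [3]. Liang and Barber [4] and Amann [5] recover it under stability assumptions, together with either an inflated region or a bounded density condition. Amann's analysis includes leave-one-out thresholds. Such thresholds were used earlier for nearest neighbor anomaly detection, with asymptotic guarantees [6]. Our bounds require neither numerical stability of the scores nor inflation.

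### B. Estimating Uncovered Mass

At a fixed radius, the fraction of isolated sample points generalizes the Good–Turing estimator of missing mass. For discrete data, exponential bounds [7] and a normal limit [8] are known. Our constant $\sigma^2$ is a value of Esty's limiting variance [8], and his theorem is the main input to our lower bound.

In metric spaces, Maurer [9] gives a mean-square bound, whose variance argument he credits to Chatterjee. He also gives exponential bounds for a different, upward-biased estimator. Further mean-square results cover general data-dependent sets [10], [11] and arbitrary neighborhoods [12]. Mean-square bounds give margins of order $(N\delta)^{-1/2}$. We obtain order $\sqrt{\ln(1/\delta)/N}$, with the best constant, at the data-dependent radius.

### C. Sample Compression

We read the $m$th moment of a miss rate as the probability of missing $m$ extra points, and then use exchangeability. This device comes from the Efron–Buchta identities for convex hulls [13] and from scenario and compression theory [14]. Hanneke [15] bounds the error of consistent monotone rules through VC dimension or compression size. Theorem 5 follows this tradition. Its complexity measure is the probability that a random subsample regenerates the data.

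## III. Overview of Conformal Prediction

For a miscoverage level $\epsilon\in[1/(N+1),1)$, let
$$k(\epsilon)=\lceil (N+1)(1-\epsilon)\rceil .$$
Split conformal prediction evaluates a fixed score on $N$ calibration points and thresholds at the $k$th smallest value. For continuous IID scores, the realized miss rate has law $\mathrm{Beta}(N+1-k,k)$ [2]. Its mean is
$$b=1-\frac{k}{N+1},$$
and its variance is $b(1-b)/(N+2)$. We state finite-sample results in terms of $b$. When $k=k(\epsilon)$, we have $\epsilon-1/(N+1)<b\le\epsilon$.

## IV. Problem Setting

Let $F$ be the unknown law of the state at which an unsafe trajectory is stopped. We observe IID error states $D=(x_1,\dots,x_N)$ from $F$, with $N\ge2$. Let $d$ be any measurable real-valued function of two states, possibly asymmetric or negative. The nearest neighbor score and its leave-one-out values are
$$s(D;x)=\min_i d(x_i,x),\qquad \alpha_i=s(D_{-i};x_i),$$
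where $D_{-i}$ omits the $i$th entry. Define the miss rate at radius $r$ by
$$V(r)=F\{x: s(D;x)>r\}.$$

For $1\le k\le N$, the region of [1] is $C=\{x:s(D;x)\le\alpha_{(k)}\}$, where $\alpha_{(k)}$ is the $k$th smallest $\alpha_i$. Its *realized miss rate* is
$$V=V(\alpha_{(k)})=\Pr[x_{N+1}\notin C\mid D].$$
The main theorem of [1] (Theorem V.1 there) amounts to $\mathbb E V\le b$. Our goal is to control $V$ itself.

## V. Nearest Neighbor Conformal Prediction

### A. Main Results

Put
$$\kappa(b)=1-b+\ln(1/b),\qquad \sigma^2(b)=b\,\kappa(b).$$
Proofs for this section are in the Appendix.

**Theorem 1 (Conditional Closed-Form Conformal Prediction).** *For every $F$, every $d$, every $1\le k\le N$, and every integer $m\ge1$,*
$$\mathbb E V^m\le b\prod_{i=1}^{m-1}\left(b+\frac{1+i\,\kappa(b)}{N+1}\right). \tag{1}$$
*Moreover, let $b_+=b+1/(N+1)$ and $\gamma=\kappa(b)/(N+1)$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
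$$V\le b_++\sqrt{2b_+\gamma\ln(1/\delta)}+\gamma\ln(1/\delta). \tag{2}$$

The case $m=1$ is the theorem of [1]. To meet a target miss rate with confidence $1-\delta$, choose $k$ so that the right side of (2) is at most the target. The geometry of $C$ and the cost of querying it stay the same. For example, $N=999$ and $k=950$ give $V\le0.098$ with 95% confidence. At that confidence, the bound $\mathbb EV\le0.05$ alone gives nothing.

The variance parameter $\sigma^2(b)$ exceeds the split conformal value $b(1-b)$ by $b\ln(1/b)$. The next theorem shows that all of this excess is needed.

**Theorem 2 (Optimal Constant).** *Fix $\epsilon\in(0,1)$, take $k=k(\epsilon)$, and write $\sigma=\sigma(\epsilon)$. There are distributions $F_N$ with densities on $\mathbb R$ such that, for $d(y,x)=|x-y|$,*
$$\sqrt N\,(V-\epsilon)\Rightarrow\mathcal N(0,\sigma^2). \tag{3}$$
*For every $\lambda>0$,*
$$\lim_{N\to\infty}\ \sup_{F,d}\ \mathbb E\,e^{\lambda\sqrt N(V-\epsilon)}=e^{\lambda^2\sigma^2/2}. \tag{4}$$
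*For every $z>0$, all limit points of $\sup_{F,d}\Pr[V>\epsilon+z\sigma/\sqrt N]$ lie in $[1-\Phi(z),\,e^{-z^2/2}]$, where $\Phi$ is the standard normal distribution function.*

Since $-\ln(1-\Phi(z))\sim z^2/2$, no smaller leading constant in (2) is valid for all $\delta$. The difference from the Beta law is substantial. At $\epsilon=0.05$, a nominal 95% bound taken from that law fails in example (3) with limiting probability about 21%.

We next consider overcoverage. For symmetric $d$ with almost surely distinct pairwise distances, [1, Theorem V.3] gives $\mathbb EV\ge b-2/(N+1)$. For asymmetric $d$ without ties, [1, Theorem V.4] asserts coverage at most $1-\epsilon+1/(N+1)+1/N$. That assertion does not hold in general. Its proof treats certain distances as equally likely to be smallest, although their indices were selected using those distances.

**Theorem 3 (Overcoverage for Asymmetric Dissimilarities).** *Suppose that, for $N+1$ IID states, the values $d(x_i,x_l)$ with $i\ne l$ are almost surely distinct. Then*
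$$\mathbb EV\ge b-\sqrt{2/(N+1)}.$$
*The last term cannot be replaced by $c/N$ for any constant $c$, even when $k=k(1/2)$.*

Note that $\mathbb E|V-b|=2\mathbb E(V-b)_++(b-\mathbb EV)$. Integrating (2), and using $b_+\le2b$ and $b\kappa(b)\le1$, bounds the first term by $O(N^{-1/2})$. In both tie-free cases we therefore have $\mathbb E|V-b|=O(N^{-1/2})$ with an absolute constant. This establishes the concentration observed in [1].

### B. Monotone Score Extension

Call a measurable score $s(A;x)\in\mathbb R\cup\{+\infty\}$ *monotone* if it ignores the order of the finite list $A$ and cannot increase when a point is added to $A$. Examples include the distance to the $q$th nearest neighbor, the distance to the convex hull, and minus a sum of nonnegative kernel values. Distances are taken to be $+\infty$ when $A$ has too few points. We define $\alpha_i$, $V(r)$, and $V$ as before.

The average guarantee extends to this class, but the conditional guarantee does not.

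**Proposition 4 (Limits of the Order Statistic Rule).** *Every monotone score satisfies $\mathbb EV\le b$. However, for every $N$ and $k$, some monotone score and distribution satisfy $\Pr[V=1/2]\ge b$.*

We therefore replace the leave-one-out count by a statistic that tests many deletions together.

**Definition (Regeneration Probability).** Fix $\theta\in(0,1)$. Delete each point of $D$ independently with probability $\theta$. Then repeatedly restore any deleted point whose score against the points currently present is at most $r$. Let $\pi(r)$ be the probability, given $D$, that all points are eventually present.

The quantity $\pi(r)$ does not involve $F$, and it is at least $(1-\theta)^N>0$.

**Theorem 5 (Simultaneous Bound for Monotone Scores).** *For every monotone score, every $F$, every $\theta\in(0,1)$, and every integer $m\ge1$,*
$$\binom{N+m}{m}\theta^m\ \mathbb E\Big[\sup_{r\in\mathbb R}\pi(r)V(r)^m\Big]\le1. \tag{5}$$
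*Hence, with probability at least $1-\delta$, simultaneously for all $r$,*
$$V(r)\le\frac1\theta\left[\delta\binom{N+m}{m}\pi(r)\right]^{-1/m}. \tag{6}$$

The parameters $m$ and $\theta$ must be fixed in advance. The radius can be chosen after inspecting the data, for example to reduce false alarms. For common scores, $\pi(r)$ is easy to compute or bound.

**Proposition 6 (Closed Forms).** *Let $n_1=\#\{i:\alpha_i>r\}$.*

*(i) For the nearest neighbor score, draw an arc $l\to i$ whenever $l\neq i$ and $d(x_l,x_i)\le r$. Call a strongly connected component a source if no arc enters it from outside. Then*
$$\pi(r)=\prod_{\text{sources }G}\big(1-\theta^{|G|}\big).$$
*For symmetric $d$, the sources are the connected components.*

*(ii) Suppose that whenever $s(A;x)\le r$, some sublist $A'$ of at most $q$ points also has $s(A';x)\le r$. If $q\theta^2\le1$, then*
$$\pi(r)\ge(1-\theta)^{n_1}(1-q\theta^2)^N.$$

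To interpret (6), choose $m$ and $\theta$ with $\theta\epsilon=m/(N+m)$, and put $\ell=\ln(\sqrt{8m}/\delta)$. The estimate $\binom{N+m}{m}(\theta\epsilon)^m(1-\theta\epsilon)^N\ge1/\sqrt{8m}$ [16, Ch. 10, Lemma 7] shows that (6) gives $V(r)\le\epsilon$ whenever
$$-\ln\pi(r)+\ell\le-N\ln(1-\theta\epsilon).$$
In case (i), let $n_2$ count the sources of size two. For $\theta\le1/2$, this condition reads
$$\frac{n_1}{N}\le\epsilon-\frac\theta2\left(\frac{n_1+2n_2}{N}-\epsilon^2\right)-\frac{\ell}{N\theta}+O(\theta^2).$$
When $n_1/N$ is near $\epsilon$, the bracket is near $\epsilon(1-\epsilon)+2n_2/N$. Thus the observed fraction $2n_2/N$ takes the place of the worst-case term $\epsilon\ln(1/\epsilon)$.

The bound is informative at the sample size $N=25$ used in [1]. Take symmetric $d$, $m=4$, $\theta=0.9$, and the smallest radius at which the graph is connected. Then (6) gives $V(r)\le0.193$ with 95% confidence. With ten held-out failures, as in the baselines of [1], the best split conformal guarantee at that confidence is $1-0.05^{1/10}\approx0.259$.

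## VI. Warning System

The warning system of [1] alerts when the robot enters the learned region. Our bounds transfer to whole trajectories by the reduction used there.

**Corollary 7 (Conditional Warning Miss Rate).** *For a new trajectory $\tau$ of the same policy, let*
$$W=\Pr[\tau\text{ raises no alert}\mid \tau\text{ is unsafe},\,D].$$
*For the nearest neighbor region $C$, bounds (1) and (2) hold with $W$ in place of $V$. For a monotone score and any radius $r$ chosen from the data, (6) holds with $W$ in place of $V(r)$.*

*Proof.* Given $D$, the final state of a new unsafe trajectory has law $F$. If no alert occurs, that state lies outside the region. Hence $W\le V$, or $W\le V(r)$ respectively. ∎

The unsafe-safe score of [1] is included. Given the labels of the rollouts, the safe trajectories are independent of the error states. Conditioning on both the labels and the safe trajectories therefore leaves IID error states and a fixed asymmetric $d$.

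## VII. Conclusion

Nearest neighbor regions calibrated on their own training data have an exponential conditional guarantee under every distribution and dissimilarity. In the worst case, reusing the data adds exactly $\epsilon\ln(1/\epsilon)$ to the asymptotic variance parameter. For general monotone scores the same calibration rule can fail, and the regeneration probability restores a guarantee at every radius.

## VIII. Limitations

Theorem 2 identifies the limiting worst-case moment generating function for $\lambda>0$. At a fixed $z$, it leaves a gap between $1-\Phi(z)$ and $e^{-z^2/2}$. Bound (2) is loose when $N\epsilon$ is small. Theorem 5 pays an extra $\tfrac12\ln(8m)$ in its confidence term. The exact order of asymmetric overcoverage remains undetermined. All our results assume IID error states, and none bounds the false alarm rate.

## Appendix: Proofs

The lemma below moves one missed test point into the training set while keeping $k$ fixed.

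**Lemma 8 (Absorbing a Test Point).** *Fix $F$, $d$, and $k$. For $N\ge\max(k,2)$, let $A_m(N)=\mathbb EV^m$ at sample size $N$. Then $A_1(N)\le b$, and for all $m\ge1$ and $u\ge0$,*
$$A_{m+1}(N)\le b\,A_m(N+1)+u\,A_m(N)+\frac{e^{-(N+1)u}}{N+1}.$$

*Proof.* Let $m\ge0$, and draw $x_1,\dots,x_{N+1},z_1,\dots,z_m$ independently from $F$. Let $r$ and $C$ be the radius and region built from $x_1,\dots,x_N$. Let $\alpha_i'$, $r'$, and $C'$ be the leave-one-out scores, radius, and region built from $x_1,\dots,x_{N+1}$ with the same $k$. Since $\alpha_i'\le\alpha_i$ for $i\le N$, we have $r'\le r$.

Let $E$ be the event that no $z_l$ lies in $C$, and let $E'$ be the event that no $z_l$ lies in $C'$. Then
$$\Pr[E]=A_m(N),\qquad \Pr[E']=A_m(N+1),\qquad \Pr[E,\ x_{N+1}\notin C]=A_{m+1}(N).$$
Put $\rho(y)=\min_l d(y,z_l)$, with $\rho=+\infty$ when $m=0$. We split the event $\{E,\ x_{N+1}\notin C\}$ into two cases.

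*Case 1: $\rho(x_{N+1})>r$.* Every $z_l$ has score above $r\ge r'$ against the enlarged sample, so $E'$ holds. Also $\alpha'_{N+1}=s(D;x_{N+1})>r\ge r'$. The event $E'$ is symmetric in $x_1,\dots,x_{N+1}$, and at most $N+1-k$ indices have $\alpha_i'>r'$. By exchangeability, this case has probability at most
$$\Pr[E',\ \alpha'_{N+1}>r']=\mathbb E\left[\mathbf 1_{E'}\,\frac{\#\{i:\alpha_i'>r'\}}{N+1}\right]\le b\,A_m(N+1).$$
For $m=0$ this is the only case, which proves $A_1(N)\le b$.

*Case 2: $\rho(x_{N+1})\le r$.* On $E$ we have $r<\min_{i\le N}\rho(x_i)$, so $\rho(x_{N+1})<\min_{i\le N}\rho(x_i)$. The latter event does not involve the radius. Define
$$Q(t)=F\{y:\rho(y)<t\},\qquad \xi=\min_{i\le N}Q(\rho(x_i)).$$
Integrating over $x_{N+1}$ shows that this case has probability at most $\mathbb E[\mathbf 1_E\,\xi]$.

Given the $z_l$, the variables $Q(\rho(x_i))$ are independent. By the probability integral transform, each is stochastically at most uniform on $[0,1]$. This remains true with atoms, because $Q$ uses a strict inequality. Thus $\Pr[\xi>t]\le(1-t)^N$ for $t\in[0,1]$, and
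$$\mathbb E[\mathbf 1_E\,\xi]\le u\Pr[E]+\mathbb E(\xi-u)_+\le uA_m(N)+\frac{(1-u)_+^{N+1}}{N+1}.$$
Adding the two cases and using $(1-u)_+\le e^{-u}$ proves the lemma. ∎

### A. Proof of Theorem 1

Write $n=N+1$, $L=\ln(1/b)$, and $h=(1-b)/n$. Set $a_0=b$ and $a_i=b+(1+i\kappa(b))/n$ for $i\ge1$. The right side of (1) is $B_m=\prod_{i=0}^{m-1}a_i$.

Let primes denote these quantities at sample size $N+1$, with the same $k$. Then $b'=b+(1-b)/(n+1)\le b+h$. Since $\kappa$ is decreasing, $a_i'\le a_i+h$. Also $a_i\ge b+ih$. Therefore
$$\frac{B_m'}{B_m}\le\prod_{i=0}^{m-1}\left(1+\frac{h}{b+ih}\right)=\frac{b+mh}{b}.$$

We prove (1) by induction on $m$, for all $N\ge\max(k,2)$ together. Lemma 8 gives the case $m=1$. For the inductive step, apply the lemma with $u=mL/n$, so that $e^{-nu}=b^m\le B_m$. This gives
$$A_{m+1}(N)\le B_m\left(b+mh+\frac{mL}{n}+\frac1n\right)=B_ma_m=B_{m+1}.$$

For (2), observe that $B_m\le\prod_{i=0}^{m-1}(b_++i\gamma)$. This product is the $m$th moment of a Gamma variable with shape $b_+/\gamma$ and scale $\gamma$. Summing the exponential series gives $\mathbb Ee^{\lambda V}\le(1-\lambda\gamma)^{-b_+/\gamma}$ for $0\le\lambda<1/\gamma$. Hence
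$$\ln\mathbb Ee^{\lambda(V-b_+)}\le\frac{b_+\gamma\lambda^2}{2(1-\gamma\lambda)}. \tag{7}$$
If $\ln\mathbb Ee^{\lambda X}\le v\lambda^2/(2(1-\gamma\lambda))$ on this range, Chernoff's method gives $\Pr[X>\sqrt{2vt}+\gamma t]\le e^{-t}$ [17, Section 2.4]. Taking $v=b_+\gamma$ and $t=\ln(1/\delta)$ yields (2). ∎

### B. Proof of Theorem 2

We use Esty's theorem [8] in the following form. Consider $N$ IID draws from a discrete law that may depend on $N$. Let $M_a$ count the cells seen exactly $a$ times, and let $U$ be the total probability of the unseen cells. If $\mathbb EM_1/N\to c_1\in(0,1)$ and $\mathbb EM_2/N\to c_2$, then
$$\sqrt N\,(U-M_1/N)\Rightarrow\mathcal N(0,\ c_1+2c_2-c_1^2).$$

*Construction.* For large $N$, put
$$K=\left\lceil \frac{N}{-\ln(\epsilon+N^{-1/4})}\right\rceil .$$
Let $F_N$ be uniform on the union of the cells $[4^c,4^c+1]$, for $c=1,\dots,K$. Points in one cell are within distance 1. Points in cells $c'<c$ are at a distance in $[4^c/2,\,4^c)$.

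Here $U=M_0/K$, and
$$\mathbb EM_1=N(1-1/K)^{N-1}=\epsilon N+N^{3/4}+O(1),\qquad \frac{2\,\mathbb EM_2}{N}\to\epsilon\ln\frac1\epsilon .$$
Esty's limiting variance is therefore $\sigma^2$.

Changing one sample changes $M_1$ by at most 2, so $\operatorname{Var}M_1=O(N)$ by the Efron–Stein inequality. With $j=N-k=\epsilon N+O(1)$, we get $M_1-j=N^{3/4}(1+o_P(1))$. We may thus work on the event $M_1\ge j+3$, whose probability tends to one.

*Identifying the region.* Let $c^*$ be the $(j+1)$th highest cell containing exactly one sample. At least two occupied cells lie below it. The leave-one-out scores fall into three groups.

- The $j$ singletons above $c^*$ have scores at least $2\cdot4^{c^*}$.
- The singleton in $c^*$ has a score in $[4^{c^*}/2,\,4^{c^*})$.
- Every other sample has a score below $4^{c^*}/2$.

So $\alpha_{(k)}$ is the score of the singleton in $c^*$. The same distance bounds show that a test point is missed exactly when it lies in an empty cell above $c^*$. If $Y$ counts these cells, then $V=Y/K$.

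*The limit.* Given $M_0$ and $M_1$, the empty and singleton cells appear in uniformly random relative order. Thus $Y$ is beta-binomial with $M_0$ trials and parameters $(j+1,\,M_1-j)$. Its conditional mean is $M_0(j+1)/(M_1+1)$, and its conditional variance is
$$\frac{M_0(j+1)(M_1-j)(M_0+M_1+1)}{(M_1+1)^2(M_1+2)}=O_P(N^{3/4}).$$
Since $K$ is of order $N$, Chebyshev's inequality gives
$$V-\epsilon=\frac{j+1}{M_1+1}\left(U-\frac{M_1}{N}\right)+O_P(N^{-5/8}).$$
The prefactor tends to 1 in probability, so (3) follows from Esty's theorem.

Finally, $b_+=\epsilon+O(1/N)$, $\gamma=O(1/N)$, and $Nb_+\gamma\to\sigma^2$. Applying (7) at $\lambda\sqrt N$ gives the upper bound in (4), uniformly in $F$ and $d$. The lower bound follows from (3) and Fatou's lemma. The tail bounds follow from (3) and from Markov's inequality applied to (4) with $\lambda=z/\sigma$. ∎

### C. Proof of Theorem 3

Draw $n=N+1$ points and rank their leave-one-out scores in increasing order. These scores are distinct, and each point has a unique nearest neighbor. Let $c_i$ count the points whose nearest neighbor is $x_i$, so that $\sum_ic_i=n$.

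Call $x_i$ *covered* if it lies in the region built from the other $N$ points. Equivalently, after $x_i$ is deleted, fewer than $k$ of the remaining leave-one-out scores are below the score of $x_i$. Deleting $x_i$ raises $c_i$ scores and leaves the others unchanged. Hence every point of rank at most $k$ is covered. A point of rank $k+a$, with $a\ge1$, can be covered only if $c_i\ge a$.

Let $Z$ count the covered points of rank above $k$. Their ranks are distinct, so $Z(Z+1)/2\le n$. By exchangeability, $n(1-\mathbb EV)=k+\mathbb EZ$. Thus
$$b-\mathbb EV=\mathbb EZ/n\le\sqrt{2/n}.$$

For the second claim, it suffices to make $\mathbb EZ$ arbitrarily large. Fix an integer $g\ge1$, and put $H=2g+1$ and $k=\lceil n/2\rceil$. Give each state three independent attributes:

- a uniform type in $\{1,\dots,H\}$;
- a uniform mark $u\in[0,1]$;
- a role, which is *hub* with probability $H\ln2/n$ and *leaf* otherwise.

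Define $d(y,x)=w(y,x)+(2u_x+u_y)/4$, where
$$w(y,x)=\begin{cases}0&\text{if $x$ is a leaf and $y$ is a hub of the same type},\\ 1&\text{if $x$ is a hub},\\ 2&\text{otherwise.}\end{cases}$$
Almost surely there are no ties. As $n\to\infty$, the hub counts of the types converge to independent Poisson variables with mean $\ln2$. Each type has $n/H+o_P(n)$ leaves.

Suppose exactly $g+1$ types have a hub. Then $n(g+1)/H+o_P(n)$ scores are below 1. Deleting a hub that is the only one of its type leaves just $ng/H+o_P(n)$ scores below 2. We have $g/H<1/2<(g+1)/H$. So, outside an event of vanishing probability, each such hub has rank above $k$ and is covered. Summing over types,
$$\liminf_{n\to\infty}\mathbb EZ\ge H\cdot\frac{\ln2}{2}\cdot\binom{2g}{g}4^{-g}\ge\frac{\ln2}{2}\sqrt g .$$
This is unbounded in $g$. ∎

### D. Proof of Proposition 4

The proof of $A_1(N)\le b$ in Lemma 8 uses only symmetry and monotonicity of the score. This gives the first claim.

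For the second claim we select a coordinate using the data. A related selection device appears in [11]. Let states be infinite sequences of independent fair bits, and put $j=N-k$. For a list $A$ of $N-1$ states, let $c(A)$ be the first coordinate at which at most $j$ of them equal 1. Set $c(A)=1$ if there is no such coordinate, an event of probability zero. Define
$$s(B;x)=\min\{x(c(A)):A\subseteq B,\ |A|=N-1\},$$
with value 1 when $|B|<N-1$. This score is monotone.

Let $c^*$ be the first coordinate at which $D$ has at most $j+1$ ones. Its count has law $\mathrm{Bin}(N,1/2)$ conditioned on being at most $j+1$. That count is therefore at most $j$ with probability at least
$$\frac{\binom Nj}{\binom Nj+\binom N{j+1}}=\frac{j+1}{N+1}=b.$$
On this event, $c(D_{-i})=c^*$ for every $i$, because earlier coordinates have at least $j+2$ ones in $D$. Hence $\alpha_i=x_i(c^*)$, $\alpha_{(k)}=0$, and $s(D;x)=x(c^*)$. It follows that $V=1/2$. ∎

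### E. Proof of Theorem 5

Draw $N+m$ IID points, and write $x_J$ for the sublist indexed by $J$. Call $J$ *$r$-closed* if $s(x_J;x_i)>r$ for every $i\notin J$.

Starting from an index set $S$, repeatedly add any index whose point scores at most $r$ against the current set. By monotonicity, this process cannot leave an $r$-closed superset of $S$. It therefore ends at the smallest such superset, denoted $\mathrm{cl}_r(S)$, whatever the order of additions.

If $r\le r'$, every $r'$-closed set is $r$-closed, so $\mathrm{cl}_r(S)\subseteq\mathrm{cl}_{r'}(S)$. For fixed $S$, the closures thus form a chain as $r$ varies. **This chain contains at most one set of size $N$.**

Let $\hat r$ be any measurable rule that selects a radius from a list of $N$ states, and write $r_J=\hat r(x_J)$ for $|J|=N$. Form $S$ by deleting each of the $N+m$ indices independently with probability $\theta$. By the chain property, the events $\{\mathrm{cl}_{r_J}(S)=J\}$ are disjoint as $J$ varies.

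Suppose $J$ is $r_J$-closed. Its event occurs exactly when all $m$ indices outside $J$ are deleted and $S\cap J$ regenerates $J$. Given the points, this has probability $\theta^m\pi_J(r_J)$, where $\pi_J$ is the regeneration probability of $x_J$. Hence
$$\sum_{|J|=N}\theta^m\,\pi_J(r_J)\,\mathbf 1[J\text{ is }r_J\text{-closed}]\le1.$$
Given $x_J$, the other $m$ points are independent draws from $F$. So the indicator has conditional mean $V_J(r_J)^m$, where $V_J$ is the miss rate function of $x_J$. Taking expectations gives
$$\binom{N+m}{m}\theta^m\,\mathbb E\big[\pi(\hat r)V(\hat r)^m\big]\le1.$$

Now let $\hat r$ maximize $\pi(r)V(r)^m$ over a finite set of rationals, and let that set increase to $\mathbb Q$. Both $\pi$ and $V$ are right-continuous in $r$, so the supremum over $\mathbb Q$ equals the supremum over $\mathbb R$. Monotone convergence proves (5), and Markov's inequality gives (6). ∎

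### F. Proof of Proposition 6

(i) The points eventually present are those reachable from a retained vertex. Every vertex is reachable from some source, and no source is reachable from outside itself. Regeneration therefore succeeds exactly when every source retains a vertex. The sources are disjoint, so these events are independent.

(ii) For each $i$ with $\alpha_i\le r$, choose a set $T_i$ of at most $q$ other indices with $s(x_{T_i};x_i)\le r$. Require that $i$ is retained or that all of $T_i$ is retained. This event has probability at least $1-q\theta^2$. For each of the other $n_1$ indices, require that it is retained.

Together these requirements imply regeneration. Each is an increasing event in the retained set. By Harris's inequality [18], increasing events under a product measure hold jointly with probability at least the product of their probabilities. This gives the bound. ∎
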